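\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\emp}{\widehat\mu_n}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vari}{Var}
\DeclareMathOperator{\covi}{Cov}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Limit theorems for law-invariant convex functionals\\ of empirical measures}
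\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kr\"atschmer and Z\"ahle \cite{KZ} derived the asymptotic normality of empirical expectiles from differentiability for the Wasserstein-$1$ distance. For random vectors this route is closed, because the empirical measure converges too slowly. We show that convexity can take its place. Consider any law-invariant, convex, Lipschitz functional on $L^p$, $1\le p<2$, and i.i.d.\ observations with a finite moment of order $2p/(2-p)$ and a suitably connected support. The observations lie in $\R^d$ or, if $p=1$, in any separable Banach space. Then the plug-in estimator, centered at its mean and multiplied by $\sqrt n$, is tight, and each of its limit laws is the law of a convex function of one normal variable. If an influence function merely exists, the limit is normal and the centered bootstrap is strongly consistent. The moment condition is optimal, and connectedness cannot be dropped. For $p=1$ the normal limit extends to weakly dependent data. For $p=1$ and i.i.d.\ data satisfying a slightly stronger tail condition, the mean can be replaced by the true value in the normal limit theorem when $d\le3$, but in general not when $d\ge4$.
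\end{abstract}


\section{Introduction}\label{sec:intro}

Let $\B$ be a separable Banach space, and write $L^p$ for the space of $p$-integrable $\B$-valued random variables on an atomless probability space $(\Omega,\cF,\pr)$. We call a map $\rho:L^p\to\R$ \emph{admissible} if it is
\begin{itemize}
\item law-invariant: $\rho(X)=\rho(X')$ whenever $X$ and $X'$ have the same law,
\item convex: $\rho(\lambda X+(1-\lambda)X')\le\lambda\rho(X)+(1-\lambda)\rho(X')$ for $\lambda\in[0,1]$,
\item Lipschitz: $|\rho(X)-\rho(X')|\le L\|X-X'\|_p$ for some constant $L$.
\end{itemize}
The third property can be relaxed to continuity; see Remark \ref{rem:local}. For $\B=\R$, all law-invariant coherent risk measures on $L^p$ are admissible, among them the expectiles at levels $\alpha\ge1/2$ and the Average Value at Risk. For $\B=\R^d$ the class contains the law-invariant coherent risk measures for portfolio vectors \cite{EGH,Ruschendorf} and, up to a linear term and a sign, quadratic transportation costs. Function spaces $\B$ arise when the risk of a whole path is assessed.

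Let $\M_p$ be the set of laws of elements of $L^p$. An admissible $\rho$ induces a statistical functional $\cR:\M_p\to\R$ through $\cR(\pr\circ X^{-1}):=\rho(X)$. Our subject is the plug-in estimator
\[
 \cR(\emp),\qquad \emp:=\frac1n\sum_{i=1}^n\delta_{X_i},
\]
based on observations $X_1,\dots,X_n$ with common law $\mu$.

For expectiles, Kr\"atschmer and Z\"ahle \cite{KZ} proved that $\cR$ is quasi-Hadamard differentiable for the Wasserstein-$1$ distance $W_1$ if $\mu$ has no atom at $\cR(\mu)$. They combined this with a central limit theorem for the empirical process in the corresponding norm. General coherent risk measures on the line are treated in \cite{BK,KSZ} under regularity conditions on the distribution function, and composite risk functionals of random vectors in \cite{CDLS,DPR}. These results rest on a delta-method. Already for the uniform law on a square, however, $\sqrt n\,W_1(\emp,\mu)$ is not tight \cite{AKT}, so the argument of \cite{KZ} does not carry over to vectors. Jourdain and Tse \cite{JT} obtain a central limit theorem for general functionals on $\R^d$, but they assume quantitative regularity of the functional derivative near $\mu$.

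A different approach is known in optimal transport. Del Barrio and Loubes \cite{dBL} applied the Efron--Stein inequality to the linearization error and showed that the empirical quadratic cost is asymptotically normal around its mean in every dimension. This has been extended to other costs \cite{dBGL}, to Hilbert spaces \cite{GHS}, and to Wasserstein projections in the convex order \cite{Ruan}. Each of these works uses the duality theory of the particular functional.

We show that the structure needed comes from convexity and law-invariance alone. Let $1\le p<2$, let $\mu$ have a finite moment of order $2p/(2-p)$, and let its support be connected in the sense of condition (C) below. For i.i.d.\ data and every admissible $\rho$, Theorem \ref{thm:iid} gives two statements about $\sqrt n(\cR(\emp)-\ex[\cR(\emp)])$.
\begin{itemize}
\item Without any differentiability assumption, every limit law is that of $c(N)$, where $N$ is standard normal and $c$ is convex, nondecreasing and Lipschitz.
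\item If $\cR$ has an influence function $\varphi$ at $\mu$, that is, a G\^ateaux derivative along bounded perturbations of the density, then the limit is normal with variance $\vari[\varphi(X_1)]$.
\end{itemize}
For general statistical functionals a G\^ateaux derivative at one point says nothing about the plug-in estimator. Here it suffices, and no density, entropy bound or remainder estimate has to be checked. Two restrictions should be kept in mind. The centering is the mean of the estimator, and in dimension $d\ge4$ it cannot in general be replaced by $\cR(\mu)$. Also, (C) excludes supports with gaps, which \cite{KZ} allows in the special case of expectiles.

The use of the Efron--Stein inequality is taken from \cite{dBL}. The main new tool is Theorem \ref{thm:replace}, a lower bound for the effect of replacing some observations. By law-invariance, moving one observation over a long distance is the same as moving many observations over short distances along a chain. Convexity bounds the effect of the short moves in terms of a single subgradient. Since the bound involves only averages of that subgradient, weak convergence is enough to pass to the limit. The chains are those of Rockafellar's construction \cite{Rockafellar} of a convex function from a cyclically monotone set.

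Section \ref{sec:reg} contains the regularity results for $\cR$. Section \ref{sec:est} applies them to independent data, dependent data and the bootstrap, and examines the centering and the assumptions. The theorems of Section \ref{sec:reg} are proved in Section \ref{sec:proofreg}, and the longer proofs for Section \ref{sec:est} are given in Section \ref{sec:remaining}.


\section{Regularity of the functional $\cR$}\label{sec:reg}

From now on $1\le p<2$, and the exponents $q\in(2,\infty]$ and $r\in[2,\infty)$ are given by
\[
 \frac1p+\frac1q=1,\qquad \frac1q+\frac1r=\frac12,\qquad\text{so that}\quad r=\frac{2p}{2-p}.
\]
Unless stated otherwise, $\rho:L^p\to\R$ is admissible with constant $L$, the law $\mu$ belongs to $\M_r$, and $X$ has law $\mu$. We write $\mu_A:=\mu(\,\cdot\,|A)$ if $\mu(A)>0$, and $W_p$ for the Wasserstein distance of order $p$.

Every pair of $\B$-valued random variables has a copy on $\Omega$. Hence $\rho$ can be applied to random variables on any probability space, and it remains convex and Lipschitz. In particular $|\cR(\nu)-\cR(\nu')|\le LW_p(\nu,\nu')$. We will use the well-known inequality
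\begin{equation}\label{eq:jensen}
 \rho(\ex[X'|\mathcal G])\le\rho(X')
\end{equation}
for $p$-integrable $X'$ and any sub-$\sigma$-algebra $\mathcal G$. To verify it, average $k$ copies of $X'$ that are conditionally i.i.d.\ given $\mathcal G$, apply convexity, and let $k\to\infty$.

\subsection{Subgradients and potentials}

\begin{definition}
A \emph{subgradient} at $\mu$ is a weak$^*$ measurable map $y:\B\to\B^*$ with $\|y(X)\|_q<\infty$ such that
\[
 \rho(u(X))\ge\rho(X)+\ex[\langle y(X),u(X)-X\rangle]\qquad\text{for all }u\in L^p(\mu;\B).
\]
A \emph{potential} of $y$ is a $\mu$-a.e.\ finite Borel function $\varphi$ with
\begin{equation}\label{eq:potential}
 \varphi(z)\ge\varphi(x)+\langle y(x),z-x\rangle\qquad\text{for $\mu\otimes\mu$-a.e.\ }(x,z).
\end{equation}
A \emph{potential} without further specification is a potential of some subgradient at $\mu$.
\end{definition}

By the standard description of the dual of $L^p(\mu;\B)$, these subgradients are those of the convex Lipschitz map $u\mapsto\rho(u(X))$ at the identity. So they exist and satisfy $\|y(X)\|_q\le L$. Conditioning on $X$ in \eqref{eq:jensen} shows that
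\begin{equation}\label{eq:subgrad}
 \rho(X')\ge\rho(X)+\ex[\langle y(X),X'-X\rangle]
\end{equation}
for every $p$-integrable $X'$ defined jointly with $X$. If $X'$ is an independent copy of $X$, then \eqref{eq:potential} and H\"older's inequality give $\|(\varphi(X)-\varphi(X'))^+\|_2\le L\|X-X'\|_r$. Therefore
\[
 \overline s^{\,2}:=\sup\{\vari[\varphi(X)]:\varphi\text{ is a potential}\}\le L^2\|X-X'\|_r^2<\infty .
\]

Our connectedness assumption is the following.
\begin{itemize}
\item[(C)] There is a Borel set $S\subseteq\operatorname{supp}\mu$ with $\mu(S)=1$ for which one of the following holds:
\begin{itemize}
\item[(C1)] $p=1$, and any two points of $S$ are joined by a path in $S$ that is Lipschitz and a.e.\ differentiable;
\item[(C2)] $\B=\R^d$, and $S$ is open and connected.
\end{itemize}
\end{itemize}
Atoms and singular laws are allowed. For $p=1$, condition (C) holds for every law with convex support, for instance every Gaussian law on $\B$, and for every law whose support is a connected $C^1$ submanifold of $\R^d$.

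Under (C), Lemma \ref{lem:potential} shows that each potential has a version that is convex on $\B$, finite and continuous on $S$, and $L$-Lipschitz on $\B$ if $p=1$. We always use this version. Two such functions that agree $\mu$-a.e.\ agree on all of $S$.

\subsection{Differentiability}

Let $\mathbf H$ be the set of bounded Borel functions $h$ on $\B$ with $\int h\,d\mu=0$.

\begin{definition}
A function $\varphi\in L^1(\mu)$ is an \emph{influence function} of $\cR$ at $\mu$ if
\[
 \lim_{t\downarrow0}\frac{\cR((1+th)\mu)-\cR(\mu)}{t}=\int\varphi h\,d\mu\qquad\text{for all }h\in\mathbf H .
\]
\end{definition}

\begin{theorem}\label{thm:diff}
Assume {\rm(C)}. Then the following statements are equivalent.
\begin{itemize}
\item[(a)] $\cR$ has an influence function $\varphi$ at $\mu$.
\item[(b)] Some $\varphi\in L^1(\mu)$ satisfies $\limsup_{t\downarrow0}t^{-1}(\cR((1+th)\mu)-\cR(\mu))\le\int\varphi h\,d\mu$ for all $h\in\mathbf H$.
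\item[(c)] Up to additive constants and $\mu$-null sets, there is exactly one potential $\varphi$.
\end{itemize}
The functions in (a)--(c) coincide $\mu$-a.e.\ up to constants. The three statements hold if $t\mapsto\rho(X+tu(X))$ is differentiable at $0$ for every bounded Borel map $u:\B\to\B$.
\end{theorem}

The proof is given in Section \ref{sec:proofdiff}.

\begin{remark}
Let $L^r$ be separable, and let $p=1$ or $\B=\R^d$. By Mazur's theorem, the restriction of $\rho$ to $L^r$ is G\^ateaux differentiable on a dense $G_\delta$ set. The random variables whose law has full support also form a dense $G_\delta$ set. So for every admissible $\rho$, conditions (C) and (a) hold at a Baire generic $X\in L^r$.
\end{remark}

\begin{remark}\label{rem:local}
Let $\rho$ be law-invariant, convex and continuous on $L^r$ only. Suppose there is a $W_r$-neighborhood $\mathcal U$ of $\mu$ such that $\rho(X'')\ge\rho(X')-L\|X''-X'\|_p$ for all $X'$ with law in $\mathcal U$ and all $X''\in L^r$. Then
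\[
 \rho_L(X'):=\inf_{X''\in L^r}\{\rho(X'')+L\|X'-X''\|_p\}
\]
is convex and $L$-Lipschitz on $L^p$ and agrees with $\rho$ on $\mathcal U$. It is law-invariant, since by \eqref{eq:jensen} the infimum can be restricted to functions of $X'$. Almost surely $\emp\in\mathcal U$ for large $n$. So the statements on the limit laws of $\cR(\emp)$ in Section \ref{sec:est} carry over to $\rho$, with the centering constants of $\rho_L$. This applies to every law-invariant, convex and continuous $\rho$ on $L^p$, because $\cR$ is then bounded on a $W_p$-ball around $\mu$, and bounded convex functions are locally Lipschitz.
\end{remark}

\begin{example}\label{ex:ot}
Let $\B=\R^d$ with the Euclidean norm, and assume (C).

(i) For a law $\nu$ with a finite moment of order $q$ (bounded support if $p=1$), the maximal correlation risk measure \cite{Ruschendorf}
\[
 \rho_\nu(X):=\sup\{\ex[\langle X',Y\rangle]:X'\text{ has the law of }X,\ Y\text{ has law }\nu\}
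\]
is admissible. By Kantorovich duality, $\cR$ is an infimum of affine functions of the law, and the infimum is attained at $\mu$. So (b) holds. Take $p=4/3$, so that $q=r=4$, and note that $W_2^2(\mu,\nu)=\int\|x\|^2\,d(\mu+\nu)-2\rho_\nu(X)$. Theorem \ref{thm:iid}(iii) then gives the one-sample limit theorem of \cite{dBL} under fourth moments.

(ii) For $\nu\in\M_4$, let $\rho(X)$ be the squared $L^2$-distance from $X$ to the closed convex set of random vectors dominated by $\nu$ in the convex order; compare \cite{Ruan}. This functional is differentiable with gradient $2(X-\Pi X)$, where $\Pi$ is the projection, and $\|\Pi X\|_4^4\le\int\|x\|^4d\nu$. So Remark \ref{rem:local} applies with $r=4$, and (a) holds.
\end{example}

\subsection{The effect of replacing observations}

For $x\in\B^n$ put $\mu_x:=\frac1n\sum_i\delta_{x_i}$ and $f_n(x):=n\cR(\mu_x)$. The function $f_n$ is symmetric, convex and continuous. By the Lipschitz property of $\rho$, every $y=(y_1,\dots,y_n)$ in its subdifferential $\partial f_n(x)\subseteq(\B^*)^n$ satisfies
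\begin{equation}\label{eq:ybound}
 \Big(\frac1n\sum_{i=1}^n\|y_i\|^q\Big)^{1/q}\le L,
\end{equation}
with the usual reading for $q=\infty$. Let $x^{i\to z}$ be the vector $x$ with $x_i$ replaced by $z$.

\begin{theorem}\label{thm:replace}
Assume {\rm(C)}. For $n$ in an infinite set of integers, let $x^n\in\B^n$ and $y^n\in\partial f_n(x^n)$, and suppose that $W_p(\mu_{x^n},\mu)\to0$. Then there are a potential $\varphi$ and a subsequence with the following property. For every compact $K\subseteq S$ and every $\eps>0$ there is $\delta>0$ such that, for all large $n$ in the subsequence,
\begin{equation}\label{eq:replace}
 f_n(z)-f_n(x^n)\ge\sum_{i\in J_K}\big(\varphi(z_i)-\varphi(x^n_i)-\eps(1+\|y^n_i\|)\big)-\sum_{i\in J\setminus J_K}\|y_i^n\|\,\|z_i-x_i^n\|
\end{equation}
for all $J\subseteq\{1,\dots,n\}$ with $|J|\le\delta n$ and all $z\in\B^n$ that agree with $x^n$ outside $J$. Here $J_K:=\{i\in J:x_i^n,z_i\in K\}$.
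\end{theorem}

The proof is given in Section \ref{sec:proofreplace}. When the potential is unique, we obtain the following.

\begin{corollary}\label{cor:one}
Assume {\rm(C)} and statement (c) of Theorem \ref{thm:diff}.

(i) For every compact $K\subseteq S$ and $\eps>0$ there is $\delta>0$ such that
\[
 f_n(x^{i\to z})-f_n(x)\ge\varphi(z)-\varphi(x_i)-\eps(1+\|y_i\|)
\]
whenever $n>1/\delta$, $W_p(\mu_x,\mu)<\delta$, $y\in\partial f_n(x)$ and $x_i,z\in K$.

(ii) Let $\nu_n$ be laws on $S$ such that $W_r(\nu_n,\mu)\to0$, the function $\varphi^2$ is uniformly integrable under $(\nu_n)$, and $\inf_K\limsup_n\nu_n(K^c)=0$, where $K$ ranges over the compact subsets of $S$. Let $\xi_0,\dots,\xi_n$ be i.i.d.\ with law $\nu_n$, and put $\xi:=(\xi_1,\dots,\xi_n)$. Then
\[
 \Delta_n:=f_n(\xi)-f_n(\xi^{1\to\xi_0})-\varphi(\xi_1)+\varphi(\xi_0)\qquad\text{satisfies}\qquad\ex[\Delta_n^2]\to0 .
\]
\end{corollary}

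\begin{proof}
(i): A sequence of counterexamples with $\delta\to0$ would contradict Theorem \ref{thm:replace} with $J=\{i\}$.

(ii): Put $g_i(x):=\min\{\|y_i\|:y\in\partial f_n(x)\}$. By weak$^*$ compactness the minimum is attained and $g_i$ is lower semicontinuous. The subgradient inequality, together with \eqref{eq:ybound} and exchangeability, gives
\begin{equation}\label{eq:g}
 f_n(x)-f_n(x^{i\to z})\le g_i(x)\|x_i-z\|,\qquad\|g_i(\xi)\|_q\le L .
\end{equation}
These two bounds hold for any i.i.d.\ sample and use neither (C) nor (c).

Choose $K,\eps,\delta$ as in (i), and let $G$ be the event that $W_p(\mu_\xi,\mu)<\delta$ and $\xi_0,\xi_1\in K$. For $n>1/\delta$ we have $\Delta_n\le\eps(1+g_1(\xi))$ on $G$. On $G^c$ we use \eqref{eq:g} and H\"older's inequality. Altogether,
\[
 \|\Delta_n^+\|_2\le\eps(1+L)+L\|(\xi_1-\xi_0)\one_{G^c}\|_r+\|(\varphi(\xi_1)-\varphi(\xi_0))\one_{G^c}\|_2 .
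\]
Coupling each $\xi_i$ optimally with a variable of law $\mu$ shows that $W_p(\mu_\xi,\mu)\to0$ in probability. So $\limsup_n\pr[G^c]$ can be made arbitrarily small by the choice of $K$. By uniform integrability, $\|\Delta_n^+\|_2\to0$. Finally, $\Delta_n$ has a symmetric law, because exchanging $\xi_0$ and $\xi_1$ changes its sign.
\end{proof}


\section{Nonparametric estimation of $\cR(\mu)$}\label{sec:est}

We write $\leadsto$ for convergence in distribution, ${\rm N}_{0,s^2}$ for the centered normal law with variance $s^2\ge0$, and $N$ for a standard normal variable. Put
\[
 Z_n:=\sqrt n\big(\cR(\emp)-\ex[\cR(\emp)]\big),\qquad \mathbb G_n(\psi):=\sqrt n\int\psi\,d(\emp-\mu).
\]

\subsection{Asymptotic distribution}

\begin{theorem}\label{thm:iid}
Let $\rho$ be admissible on $L^p$, $1\le p<2$, and let $(X_i)$ be i.i.d.\ with law $\mu\in\M_r$, $r=2p/(2-p)$.
\begin{itemize}
\item[(i)] $\ex[Z_n^2]\le L^2\|X_1-X_2\|_r^2$ for all $n$.
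\item[(ii)] If {\rm(C)} holds, then every subsequential limit law of $(Z_n)$ is the law of $c(N)$ for a convex, nondecreasing, $\overline s$-Lipschitz function $c:\R\to\R$.
\item[(iii)] If {\rm(C)} holds and $\cR$ has an influence function $\varphi$ at $\mu$, then $s^2:=\vari[\varphi(X_1)]$ is finite,
\[
 \ex\big[(Z_n-\mathbb G_n(\varphi))^2\big]\to0,\qquad\text{and}\qquad Z_n\leadsto{\rm N}_{0,s^2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $T$ be a square-integrable function of independent variables, and let $T^{(i)}$ be its value after the $i$-th variable has been replaced by an independent copy. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that
\begin{equation}\label{eq:ES}
 \vari[T]\le\sum_i\ex\big[((T-T^{(i)})^+)^2\big].
\end{equation}
For (i), apply it to $T=f_n(X_1,\dots,X_n)$ and use \eqref{eq:g} and H\"older's inequality. For (iii), Theorem \ref{thm:diff} shows that $\varphi$ is the unique potential, so $s^2<\infty$. Put
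\begin{equation}\label{eq:Tn}
 T_n(x):=f_n(x)-\sum_{i=1}^n\varphi(x_i).
\end{equation}
By \eqref{eq:ES} and Corollary \ref{cor:one}(ii) with $\nu_n=\mu$,
\[
 \ex[(Z_n-\mathbb G_n(\varphi))^2]=n^{-1}\vari[T_n(X_1,\dots,X_n)]\le\ex[\Delta_n^2]\to0 .
\]
The classical central limit theorem completes the proof of (iii). Part (ii) is proved in Section \ref{sec:prooflimits}.
\end{proof}

\subsection{Weakly dependent observations}

Now let $p=1$, and let $(X_i)_{i\in\Z}$ be strictly stationary and ergodic with marginal law $\mu\in\M_2$. Put $\cF_i:=\sigma(X_j:j\le i)$. We use the following coupling condition.
\begin{itemize}
\item[(D)] On an extension of the probability space there is a copy $(X_k^*)_{k\ge1}$ of $(X_k)_{k\ge1}$, independent of $\cF_0$, such that $\sum_{k\ge1}\ex[(1+\|X_0\|)\|X_k-X_k^*\|]<\infty$.
\end{itemize}

\begin{remark}
For a $\beta$-mixing sequence, the maximal coupling of Goldstein and Berbee \cite[Chapter 5]{Rio} gives $\pr[X_k\ne X_k^*]\le\beta(k)$ for all $k$. So (D) follows from the condition of Doukhan, Massart and Rio \cite{DMR} in the form $\sum_k\int_0^{\beta(k)}Q(u)^2\,du<\infty$, where $Q$ is the tail quantile function of $1+\|X_0\|$. Mixing is not required. If $X_k$ is a fixed function of i.i.d.\ innovations $e_k,e_{k-1},\dots$, define $X_k^*$ by replacing $(e_j)_{j\le0}$ with an independent copy. Then $\sum_k\|X_k-X_k^*\|_2<\infty$ implies (D).
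\end{remark}

\begin{theorem}\label{thm:dep}
Let $\rho$ be admissible on $L^1$, and let $(X_i)$ be strictly stationary and ergodic with marginal law $\mu\in\M_2$. Assume {\rm(C)} and {\rm(D)}, and let $\cR$ have an influence function $\varphi$ at $\mu$. Then $\ex[(Z_n-\mathbb G_n(\varphi))^2]\to0$ and
\[
 Z_n\leadsto{\rm N}_{0,s^2},\qquad s^2:=\sum_{k\in\Z}\covi(\varphi(X_0),\varphi(X_k)).
\]
\end{theorem}

The proof in Section \ref{sec:proofdep} replaces \eqref{eq:ES} by an exact variance identity.

\subsection{Bootstrap consistency}

Let $\emp^*$ be the empirical measure of $n$ independent draws from $\emp$. Write $\ex^*$ and $\vari^*$ for the conditional mean and variance given the data.

\begin{theorem}\label{thm:boot}
Under the assumptions of Theorem \ref{thm:iid}(iii), the following holds almost surely: $n\vari^*[\cR(\emp^*)]\to s^2$, and the conditional law of $\sqrt n(\cR(\emp^*)-\ex^*[\cR(\emp^*)])$ converges weakly to ${\rm N}_{0,s^2}$.
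\end{theorem}

\begin{proof}
Choose compact sets $K_l\subseteq S$ with $\mu(K_l)\to1$. Almost surely $W_r(\emp,\mu)\to0$, and the strong law holds for $\one_{K_l}$ and $\varphi^2\one_{\{|\varphi|>l\}}$ for all integers $l$. Thus $\nu_n:=\emp$ almost surely satisfies the assumptions of Corollary \ref{cor:one}(ii). By \eqref{eq:ES}, the bootstrap statistic differs from $\sqrt n\int\varphi\,d(\emp^*-\emp)$ by a term whose conditional second moment tends to $0$. Both claims now follow from the corresponding facts for the sample mean \cite{BF}.
\end{proof}

\subsection{Centering at the true value}

If $s>0$, Theorems \ref{thm:iid} and \ref{thm:boot} give asymptotic confidence intervals for $\ex[\cR(\emp)]$. The next theorem gives conditions under which they are also confidence intervals for $\cR(\mu)$. For $d=1$, its tail condition is equivalent to the condition $\int\sqrt{F(1-F)}<\infty$ of \cite{KZ}. For transportation costs, the role of dimension $3$ is known; see \cite{HKMS}.

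\begin{theorem}\label{thm:true}
Under the assumptions of Theorem \ref{thm:iid}(iii), let $p=1$, let $\B=\R^d$ with $d\le3$, and suppose that $\int_0^\infty\pr[\|X_1\|>t]^{1/2}dt<\infty$. Then $\sqrt n(\cR(\emp)-\cR(\mu))-\mathbb G_n(\varphi)\to0$ in probability. In particular,
\[
 \sqrt n\big(\cR(\emp)-\cR(\mu)\big)\leadsto{\rm N}_{0,s^2}.
\]
For every $d\ge4$ this conclusion fails for some admissible $\rho$ and some $\mu$ satisfying all the other assumptions.
\end{theorem}

The proof is given in Section \ref{sec:prooftrue}.

\subsection{Discussion of the assumptions}

The moment condition is necessary, for each individual law, if all admissible functionals are to be covered. The following proposition is proved in Section \ref{sec:proofmoment}.

\begin{proposition}\label{prop:moment}
Let $(X_i)$ be i.i.d.\ with law $\mu\in\M_p\setminus\M_r$. Then there is an admissible $\rho$ on $L^p$ that has an influence function at $\mu$ and for which $\sqrt n(\cR(\emp)-c_n)$ is not tight for any constants $c_n$.
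\end{proposition}

\begin{example}[Condition (C) cannot be omitted]
Let $p=1$, $\B=\R\times\ell^1$ and $X=(\zeta,e_\kappa)$. Here $\zeta$ is uniform on $\{0,1\}$, the $e_k$ are the unit vectors, and $\kappa$ is independent of $\zeta$ with $\pr[\kappa>k]=(k+1)^{-1/8}$ for $k\ge0$. With $m:=\ex[e_\kappa]$, define
\[
 \rho(X',X''):=\big({\rm AV@R}_{1/2}(X')-1+\|\ex[X'']-m\|_{\ell^1}^2\big)^+ .
\]
This map is law-invariant, convex and continuous, and Remark \ref{rem:local} turns it into an admissible one. Since $0\le\cR((1+th)\mu)=O(t^2)$, the zero function is an influence function.

Let $V_n:=\|\frac1n\sum_ie_{\kappa_i}-m\|_{\ell^1}$. A sample contains at most $n$ values of $\kappa$, so $V_n\ge(n+1)^{-1/8}$. With probability tending to one we therefore have $\cR(\emp)=\min(\frac2n\sum_i\zeta_i-1,0)+V_n^2$. Since $\ex[V_n]\to0$ and $\vari[V_n]=O(1/n)$, we have $V_n^2-\ex[V_n]^2=o_\pr(n^{-1/2})$. Up to centering, the limit is $\min(N,0)$. This law is nondegenerate and bounded above, so the conclusions of both (ii) and (iii) in Theorem \ref{thm:iid} fail.
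\end{example}

\begin{example}[Every piecewise affine $c$ occurs]
Let $p=1$, let $U$ have the uniform law $\lambda$ on $[0,1]^4$, and let $\mu$ be the law of $(U,\|U\|^2)\in\R^4\times\R$. Condition (C1) holds. With $\rho_\lambda$ from Example \ref{ex:ot}, the map
\[
 \rho_0(X',X''):=2\rho_\lambda(X')-\ex[X'']-\ex[\|U\|^2]
\]
is admissible. For laws carried by the support of $\mu$, it equals minus the squared $W_2$-distance between the law of $X'$ and $\lambda$. So statement (b) of Theorem \ref{thm:diff} holds with $\varphi=0$. The sequence $\sqrt n\,\ex[W_2^2(\widehat\lambda_n,\lambda)]$ lies between two positive constants \cite{Ledoux}, and hence converges to some $\kappa>0$ along a subsequence. By Theorem \ref{thm:iid}(iii), $\sqrt n\,\cR_0(\emp)\to-\kappa$ in probability along this subsequence. For finitely many $a_j,b_j\ge0$, put
\[
 \rho(X',X''):=\max_j\big\{a_j\sqrt{12}\,(\ex[X_1']-\tfrac12)+b_j\rho_0(X',X'')/\kappa\big\},
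\]
where $X'_1$ is the first coordinate of $X'$. Then $\sqrt n\,\cR(\emp)\leadsto\max_j(a_jN-b_j)$ along the subsequence. So, up to an additive constant, every convex nondecreasing $c$ with finitely many affine pieces occurs in Theorem \ref{thm:iid}(ii).
\end{example}


\section{Proofs of Theorems \ref{thm:diff} and \ref{thm:replace}}\label{sec:proofreg}

\subsection{Auxiliary lemmas}

Part (i) of the first lemma is an almost-everywhere form of Rockafellar's construction \cite{Rockafellar}.

\begin{lemma}\label{lem:potential}
(i) Every subgradient $y$ has a potential.

(ii) Every potential of $y$ has a convex, lower semicontinuous version $\varphi:\B\to(-\infty,\infty]$ with $y(x)\in\partial\varphi(x)$ for $\mu$-a.e.\ $x$. This version is $L$-Lipschitz if $p=1$, and it is finite and locally Lipschitz on $S$ under {\rm(C2)}.
\end{lemma}

\begin{proof}
(i): Let $m\ge1$, let $A_0,\dots,A_m$ be Borel sets of positive measure, and put $A_{m+1}:=A_0$. For small $t>0$ construct $X'$ as follows. Given $X$, for each $k$ replace $X$ by an independent draw from $\mu_{A_{k+1}}$ with probability $t\one_{A_k}(X)/\mu(A_k)$, these alternatives being exclusive. Otherwise keep $X$. Then $X'$ has law $\mu$. By \eqref{eq:subgrad}, the function
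\[
 \sum_{k=0}^m\langle y(x_k),x_{k+1}-x_k\rangle,\qquad x_{m+1}:=x_0,
\]
has a nonpositive integral over $A_0\times\dots\times A_m$. As the rectangle is arbitrary, the function is nonpositive $\mu^{\otimes(m+1)}$-a.e. Fix $x_0$ such that this holds for all $m$ and a.e.\ $(x_1,\dots,x_m)$, and define
\[
 \varphi(z):=\sup_{m\ge1}\ \esssup_{x_1,\dots,x_m}\Big\{\sum_{k=0}^{m-1}\langle y(x_k),x_{k+1}-x_k\rangle+\langle y(x_m),z-x_m\rangle\Big\}.
\]
Then $\varphi>-\infty$ is lower semicontinuous and $\varphi(x_0)\le0$. By Fubini's theorem, for each $z$ we have $\varphi(z)\ge\varphi(x)+\langle y(x),z-x\rangle$ for a.e.\ $x$. The choice $z=x_0$ shows that $\varphi$ is a.e.\ finite.

(ii): For a potential $\varphi$, put $a_x(z):=\varphi(x)+\langle y(x),z-x\rangle$ and $\psi(z):=\esssup_xa_x(z)$. Then $\psi$ is convex and lower semicontinuous, and $\psi\le\varphi$ a.e.\ by \eqref{eq:potential}. The epigraph of $\psi$ has a countable dense subset, and each $a_x$ is continuous. So for a.e.\ $x$ we have $a_x\le\psi$ on all of $\B$. It follows that $\psi(x)=\varphi(x)$ and $y(x)\in\partial\psi(x)$ for a.e.\ $x$. If $p=1$, then $\|y\|\le L$ a.e., so $\psi$ is $L$-Lipschitz. Under (C2), the closure of the convex set $\{\psi<\infty\}\subseteq\R^d$ contains the open set $S$. Hence $S$ lies in the interior of $\{\psi<\infty\}$, where $\psi$ is locally Lipschitz.
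\end{proof}

\begin{lemma}\label{lem:chain}
Assume {\rm(C)}, and let $\varphi$ be a potential of the subgradient $y$.

(i) For $x,z\in S$ and $\eps>0$ there are balls $A_1,\dots,A_m$ of positive measure such that, with $b_k:=\int u\,\mu_{A_k}(du)$ for $k\le m$ and $b_{m+1}:=z$,
\begin{equation}\label{eq:chain}
 \|b_1-x\|<\eps,\qquad\sum_{k=1}^m\int\langle y(u),b_{k+1}-u\rangle\,\mu_{A_k}(du)>\varphi(z)-\varphi(x)-\eps .
\end{equation}

(ii) Any two potentials of $y$ differ on $S$ by a constant.
\end{lemma}

\begin{proof}
(i): By Lemma \ref{lem:potential}, $\varphi$ is locally Lipschitz on an open set containing $S$. For $u$ in this set and $v\in\B$, let
\[
 \theta(u,v):=\min_{w\in\partial\varphi(u)}\langle w,v\rangle=\sup_{t>0}\frac{\varphi(u)-\varphi(u-tv)}{t}.
\]
The function $\theta$ is jointly lower semicontinuous. It is positively homogeneous and Lipschitz in $v$, locally uniformly in $u$.

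Let $\gamma:[0,1]\to S$ be a Lipschitz, a.e.\ differentiable path from $x$ to $z$; under (C2) take a polygon. Put $\gamma(t):=z$ for $t>1$. For a.e.\ $t\in(0,1)$, both $\gamma$ and $\varphi\circ\gamma$ are differentiable at $t$. For such $t$ and any $w\in\partial\varphi(\gamma(t))$, the function $\varphi\circ\gamma-\langle w,\gamma\rangle$ is minimal at $t$. Thus $\theta(\gamma(t),\gamma'(t))=(\varphi\circ\gamma)'(t)$. By dominated convergence,
\[
 \int_0^1m\,\theta\big(\gamma(t),\gamma(t+\tfrac1m)-\gamma(t)\big)\,dt\to\varphi(z)-\varphi(x)\qquad(m\to\infty).
\]
The integral is the average over $\tau\in(0,1/m)$ of $\sum_{k=1}^m\theta(u_k,u_{k+1}-u_k)$, where $u_k:=\gamma(\tau+\frac{k-1}m)$. So we can choose $m$ and $\tau$ such that this sum exceeds $\varphi(z)-\varphi(x)-\eps$ and $\|u_1-x\|<\eps$. Note that $u_{m+1}=z$.

Let $A_k$ be a ball around $u_k$. It has positive measure because $u_k\in\operatorname{supp}\mu$. We have $\langle y(u),\cdot\,\rangle\ge\theta(u,\cdot\,)$ for a.e.\ $u$. By lower semicontinuity, \eqref{eq:chain} holds once the radii are small enough.

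(ii): Let $\psi$ be another potential of $y$. By the subgradient inequality and Jensen's inequality, the $k$-th summand in \eqref{eq:chain} is at most $\psi(b_{k+1})-\int\psi\,d\mu_{A_k}\le\psi(b_{k+1})-\psi(b_k)$. Summing and letting $\eps\to0$ gives $\varphi(z)-\varphi(x)\le\psi(z)-\psi(x)$. Exchanging $x$ and $z$ gives equality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:replace}}\label{sec:proofreplace}

\emph{Step 1: the potential.} On one probability space choose $X$ with law $\mu$ and indices $I_n$, uniform on $\{1,\dots,n\}$, such that $V_n:=x^n_{I_n}\to X$ in $L^p$. Put $Y_n:=y^n_{I_n}$, so that $\|Y_n\|_q\le L$. Conditioning on $I_n$ in \eqref{eq:jensen} and using $y^n\in\partial f_n(x^n)$, we get
\begin{equation}\label{eq:subn}
 \rho(X')\ge\rho(V_n)+\ex[\langle Y_n,X'-V_n\rangle]
\end{equation}
for every $p$-integrable $X'$ on any extension of this space. The functionals $u\mapsto\ex[\langle Y_n,u(X)\rangle]$ form a bounded sequence in the dual of the separable space $L^p(\mu;\B)$. Along a subsequence they converge weak$^*$ to some $y$. Taking $X'=u(X)$ in \eqref{eq:subn} and passing to the limit shows that $y$ is a subgradient at $\mu$. Let $\varphi$ be a potential of $y$. We work along this subsequence from now on.

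\emph{Step 2: finitely many chains.} Fix $K$ and $\eps$. For given balls, the conditions \eqref{eq:chain} are open in $(x,z)\in K\times K$. By Lemma \ref{lem:chain} and compactness, finitely many chains of balls suffice to satisfy \eqref{eq:chain} for all pairs in $K\times K$.

For a ball $A$ from one of these chains and a set $J$ with $|J|\le\delta n$, consider the event $C:=\{X\in A,\ I_n\notin J\}$. It differs from $\{X\in A\}$ by an event of probability at most $\delta$. Hence, as $n\to\infty$ and $\delta\to0$, uniformly in $J$,
\[
 \frac{\one_C}{\pr[C]}\to\frac{\one_A(X)}{\mu(A)},\qquad\frac{\one_CV_n}{\pr[C]}\to\frac{\one_A(X)X}{\mu(A)}\qquad\text{in }L^p .
\]
Moreover $\|Y_n\|_q\le L$, and the weak$^*$ convergence of Step 1 is uniform on compact subsets of $L^p(\mu;\B)$. So for small $\delta$ and large $n$ the following holds for all $J$ with $|J|\le\delta n$. Every pair $(x,z)\in K\times K$ has a chain whose events $C_1,\dots,C_m$ satisfy
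\begin{equation}\label{eq:chainn}
 \|\bar b_1-x\|<2\eps,\qquad\sum_{k=1}^m\ex[\langle Y_n,\bar b_{k+1}-V_n\rangle\,|\,C_k]>\varphi(z)-\varphi(x)-2\eps,
\end{equation}
where $\bar b_k:=\ex[V_n|C_k]$ for $k\le m$ and $\bar b_{m+1}:=z$. After decreasing $\delta$, we also have $\delta\sum_k1/\pr[C_k]\le1$ for each chain.

\emph{Step 3: the coupling.} Let $J$ and $z\in\B^n$ be as in the theorem. For $i\in J_K$, let $C_{i,1},\dots,C_{i,m_i}$ be the events of a chain for the pair $(x_i^n,z_i)$. Let $\lambda_{i,k}$ be the law of $V_n$ given $C_{i,k}$, put $\lambda_{i,m_i+1}:=\delta_{z_i}$, and let $\bar b_{i,k}$ be the mean of $\lambda_{i,k}$. Using independent randomization, define $X'$ as follows.
\begin{itemize}
\item If $I_n=i\in J\setminus J_K$, put $X':=z_i$.
\item If $I_n=i\in J_K$, draw $X'$ from $\lambda_{i,1}$.
\item If $I_n\notin J$, then for each $i\in J_K$ and $k\le m_i$ draw $X'$ from $\lambda_{i,k+1}$ with probability $\one_{C_{i,k}}/(n\pr[C_{i,k}])$. By the choice of $\delta$, these probabilities add up to at most one. With the remaining probability put $X':=V_n$.
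\end{itemize}
The moves belonging to $i\in J_K$ change the law of $V_n$ by
\[
 \frac1n\Big(\lambda_{i,1}-\delta_{x_i^n}+\sum_{k=1}^{m_i}(\lambda_{i,k+1}-\lambda_{i,k})\Big)=\frac1n(\delta_{z_i}-\delta_{x_i^n}).
\]
So $X'$ has law $\mu_z$. Multiplying \eqref{eq:subn} by $n$ gives
\begin{align*}
 f_n(z)-f_n(x^n)\ \ge\ &\sum_{i\in J_K}\Big(\langle y_i^n,\bar b_{i,1}-x_i^n\rangle+\sum_{k=1}^{m_i}\ex[\langle Y_n,\bar b_{i,k+1}-V_n\rangle\,|\,C_{i,k}]\Big)\\
 &+\sum_{i\in J\setminus J_K}\langle y^n_i,z_i-x^n_i\rangle .
\end{align*}
By \eqref{eq:chainn}, this implies \eqref{eq:replace} with $2\eps$ in place of $\eps$. \qed

\subsection{Proof of Theorem \ref{thm:diff}}\label{sec:proofdiff}

Clearly (a) implies (b). Assume (b), and let $y$ be any subgradient. For Borel sets $A,A'$ of positive measure, put $h:=\one_{A'}/\mu(A')-\one_A/\mu(A)$. Obtain $X'$ by replacing $X$ with an independent draw from $\mu_{A'}$ with conditional probability $t\one_A(X)/\mu(A)$. Then $X'$ has law $(1+th)\mu$. Now \eqref{eq:subgrad} and (b) give
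\[
 \iint\big(\varphi(z)-\varphi(x)-\langle y(x),z-x\rangle\big)\,\mu_A(dx)\,\mu_{A'}(dz)\ge0 .
\]
As $A$ and $A'$ are arbitrary, $\varphi$ is a potential of $y$. This holds for every subgradient, so (c) follows from Lemma \ref{lem:chain}(ii).

Assume (c), and let $h\in\mathbf H$. For small $t\ge0$ put $\mu_t:=(1+th)\mu$ and $m_n(t):=\ex_t[\cR(\mu_\xi)]$, where $\xi_0,\dots,\xi_n$ are i.i.d.\ with law $\mu_t$ under $\ex_t$. The function $h_t:=h/(1+th)$ has $\mu_t$-mean zero and is bounded uniformly in small $t$. Differentiating the product density and using symmetry, we find
\[
 m_n'(t)=\ex_t[f_n(\xi)h_t(\xi_1)]=\int\varphi h\,d\mu+\ex_t[\Delta_nh_t(\xi_1)].
\]
Corollary \ref{cor:one}(ii) applies to $\nu_n=\mu_{t_n}$ for every sequence $t_n\to0$. Therefore
\[
 \lim_{t\downarrow0}\ \limsup_{n\to\infty}\ \sup_{0\le t'\le t}\Big|m_n'(t')-\int\varphi h\,d\mu\Big|=0 .
\]
Since $m_n(t)\to\cR(\mu_t)$ for each fixed $t$, integration yields (a).

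Finally, under the differentiability assumption of the theorem, $\ex[\langle y(X),u(X)\rangle]$ has the same value for all subgradients $y$, for every bounded $u$. So the subgradient is unique, and (c) follows from Lemmas \ref{lem:potential}(i) and \ref{lem:chain}(ii). \qed


\section{Remaining proofs}\label{sec:remaining}

\subsection{Proof of Theorem \ref{thm:iid}(ii)}\label{sec:prooflimits}

Let $\mathcal L$ be the set of laws of $c(N)$, where $c$ is convex, nondecreasing and $\overline s$-Lipschitz with $\ex[c(N)]=0$. By the Arzel\`a--Ascoli theorem, $\mathcal L$ is compact for $W_1$. Fix a subsequence along which $Z_n$ converges in law, and let $\eta>0$. It suffices to show that the limit law is within $W_1$-distance $L\eta$ of $\mathcal L$.

\emph{Step 1: reduction to cell counts.} Approximating $X$ in $L^r$ by a simple function, we find a Borel partition $A_1,\dots,A_M$ of $\B$ with $\pi_a:=\mu(A_a)>0$ and the following property: $\|X-X'\|_r\le\eta$ if $X'$ is a conditionally independent copy of $X$ given its cell. Write $\mu_a:=\mu_{A_a}$. Let $\kappa_n\in\Z^M$ be the vector of cell counts of the sample, and put $F_n(k):=\ex[f_n(X_1,\dots,X_n)\,|\,\kappa_n=k]$. Define
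\[
 U_n:=\frac{\kappa_n-n\pi}{\sqrt n},\qquad\Psi_n(u):=\frac{F_n(n\pi+\sqrt n\,u)-\ex[F_n(\kappa_n)]}{\sqrt n},
\]
the latter for those $u$ for which $n\pi+\sqrt n\,u$ is a count vector. Apply \eqref{eq:ES} conditionally on the cells of all observations. With \eqref{eq:g} and H\"older's inequality this gives
\begin{equation}\label{eq:cells}
 \|Z_n-\Psi_n(U_n)\|_2\le L\eta .
\end{equation}
Also $U_n\leadsto U$, where $U$ is standard Gaussian on the space $H:=\{u\in\R^M:\sum_au_a=0\}$ with the Euclidean norm $|u|_\pi:=(\sum_au_a^2/\pi_a)^{1/2}$.

\emph{Step 2: compactness.} For each $a$ fix an i.i.d.\ sequence with law $\mu_a$, independently over $a$. Let $x(k)\in\B^n$ consist of the first $k_a$ terms of the $a$-th sequence, $a=1,\dots,M$. Then $F_n(k)=\ex[f_n(x(k))]$.

Given another count vector $k'$, choose integers $m_{ab}\ge0$ with $\sum_bm_{ab}=(k_a-k_a')^+$ and $\sum_am_{ab}=(k'_b-k_b)^+$. Obtain $z$ from $x=x(k)$ by replacing, for all $a,b$, a total of $m_{ab}$ points of cell $a$ with fresh draws from $\mu_b$. The replaced points are selected uniformly without replacement. Then $F_n(k')=\ex[f_n(z)]$. Write $\ex_x$ for the conditional expectation given $x$. Under it, the old and the new point of a move from $a$ to $b$ are independent; the old one is uniform among the points of $x$ in $A_a$, and the new one has law $\mu_b$.

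Suppose that $k_a\ge n\pi_a/2$ for all $a$. The subgradient inequality for $f_n$, H\"older's inequality and \eqref{eq:ybound} yield
\begin{equation}\label{eq:minorant}
 \ex_x[f_n(z)]-f_n(x)\ge-C|k'-k|\Big(1+\Big(\frac1n\sum_i\|x_i\|^p\Big)^{1/p}\Big).
\end{equation}
Here and below, $C$ depends only on $L$, $p$, $\mu$ and the partition. The last factor in \eqref{eq:minorant} is bounded in $L^2$. Taking expectations shows that, on any bounded set and for large $n$, the $\Psi_n$ are Lipschitz with a common constant. They are locally uniformly bounded, since $U_n$ and $\Psi_n(U_n)$ are tight. Along a further subsequence there is thus a Lipschitz function $\Psi:H\to\R$ with $\Psi_n(u_n)\to\Psi(u)$ whenever $u_n\to u$. Hence $\Psi_n(U_n)\leadsto\Psi(U)$. By part (i) and \eqref{eq:cells}, the variables $\Psi_n(U_n)$ are bounded in $L^2$, so $\ex[\Psi(U)]=0$.

\emph{Step 3: $\Psi$ is convex and $\overline s$-Lipschitz.} Fix $u,v\in H$, and choose $u_n\to u$ and $v_n\to v$ such that $u_n$ and $u_n\pm v_n$ lie in the domain of $\Psi_n$. Let $x^n:=x(n\pi+\sqrt n\,u_n)$. Let $z^{n,\pm}$ be obtained from it as in Step 2, with target counts $n\pi+\sqrt n(u_n\pm v_n)$. Put
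\[
 D_n^\pm:=n^{-1/2}\big(\ex_{x^n}[f_n(z^{n,\pm})]-f_n(x^n)\big),\qquad\text{so that}\quad\ex[D_n^\pm]\to\Psi(u\pm v)-\Psi(u).
\]
Choose compact sets $K_l\subseteq S$ with $\mu(K_l)\to1$. Almost surely, $W_p(\mu_{x^n},\mu)\to0$, and in each cell the empirical means of $(1+\|\cdot\|^p)\one_{K_l^c}$ and of $\psi\one_{K_l}$ converge to their expectations, for all $l$ and all continuous $\psi:K_l\to\R$. Fix such a realization and any $y^n\in\partial f_n(x^n)$.

Given any subsequence, Theorem \ref{thm:replace} provides a further subsequence and a potential $\varphi$. Only $O(\sqrt n)$ points are replaced, so \eqref{eq:replace} with $K=K_l$ applies to both $z^{n,+}$ and $z^{n,-}$ for large $n$. Take conditional expectations, and bound the error terms by H\"older's inequality and \eqref{eq:ybound}. In the limit, each move from $a$ to $b$ contributes at least
\[
 \iint_{K_l\times K_l}(\varphi(z)-\varphi(x))\,\mu_a(dx)\mu_b(dz)-C\eps-C\Big(\int_{K_l^c}(1+\|x\|^p)\,\mu(dx)\Big)^{1/p}.
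\]
Let $\eps\to0$ and $l\to\infty$. Along the further subsequence we obtain
\[
 \liminf_nD_n^\pm\ge\pm\sum_av_a\int\varphi\,d\mu_a ,
\]
with the same $\varphi$ for both signs. Since $\sum_av_a=0$, the Cauchy--Schwarz inequality bounds the modulus of the right-hand side by $\overline s\,|v|_\pi$. The initial subsequence was arbitrary, so almost surely
\[
 \liminf_n(D_n^++D_n^-)\ge0,\qquad\liminf_nD_n^+\ge-\overline s\,|v|_\pi .
\]
By \eqref{eq:minorant}, the negative parts of $D_n^\pm$ are uniformly integrable. Fatou's lemma gives $\Psi(u+v)+\Psi(u-v)\ge2\Psi(u)$ and $\Psi(u+v)-\Psi(u)\ge-\overline s\,|v|_\pi$. Being continuous, $\Psi$ is convex, and it is $\overline s$-Lipschitz for $|\cdot|_\pi$.

\emph{Step 4: reduction to one normal variable.} Let $\Phi$ be the standard normal distribution function and $c(t)$ the lower $\Phi(t)$-quantile of $\Psi(U)$. Then $c$ is nondecreasing, and $c(N)$ has the law of $\Psi(U)$. Ehrhard's inequality \cite{Ehrhard} states that $A\mapsto\Phi^{-1}(\pr[U\in A])$ is concave under Minkowski combinations of convex sets. Applied to the sublevel sets of $\Psi$, it shows that $c$ is convex. The Gaussian isoperimetric inequality \cite[Chapter 1]{LT} states that enlarging a set by distance $t'$ increases $\Phi^{-1}(\pr[U\in\cdot\,])$ by at least $t'$. It gives $c(t+t')\le c(t)+\overline s\,t'$ for $t'>0$. So the law of $\Psi(U)$ belongs to $\mathcal L$, and \eqref{eq:cells} completes the proof. \qed

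\subsection{Proof of Theorem \ref{thm:dep}}\label{sec:proofdep}

As is common in concentration inequalities for dependent sequences, we compare the future with an independent copy. Since $p=1$, the potential $\varphi$ is $L$-Lipschitz. So the function $T_n$ in \eqref{eq:Tn} is $2L$-Lipschitz in each coordinate. Let $(X_i')$ be an independent copy of the sequence $(X_i)$. For $0\le i\le n$ put
\[
 \xi^{(i)}:=(X_1,\dots,X_i,X'_{i+1},\dots,X'_n),\qquad M_i:=\ex[T_n(\xi^{(i)})\,|\,\cF_i],
\]
and let $a_i:=M_i-M_{i-1}$ for $i\ge1$. The sequence $(M_i)$ need not be a martingale, but $M_n=T_n(X_1,\dots,X_n)$ and $M_0=\ex[M_n]$. Hence
\begin{equation}\label{eq:varid}
 n\,\ex[(Z_n-\mathbb G_n(\varphi))^2]=\ex[(M_n-M_0)^2]=\sum_{i=1}^n\big(\ex[a_i^2]+2\ex[a_i(M_n-M_i)]\big).
\end{equation}
Let $(X^*_{i+k})_{k\ge1}$ be the coupling from (D), shifted to time $i$, and put $D_i:=\sum_k\|X_{i+k}-X_{i+k}^*\|$. Then $M_i=\ex[T_n(X_1,\dots,X_i,X^*_{i+1},\dots,X_n^*)\,|\,\cF_i]$, and $a_i$ is $\cF_i$-measurable. It follows that
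\begin{equation}\label{eq:cross}
 |\ex[a_i(M_n-M_i)]|\le2L\,\ex[|a_i|D_i].
\end{equation}

Next, $a_i=\ex[T_n(\xi^{(i)})-T_n(\xi^{(i-1)})\,|\,\cF_i]$, and the difference inside is bounded in modulus by $2L\|X_i-X_i'\|$. By the ergodic theorem and uniform integrability, $w_m:=\ex[W_1(\widehat\mu_m,\mu)]\to0$. Convexity of $W_1(\cdot,\mu)$ under mixtures gives
\[
 \max_{i\le n}\ex[W_1(\mu_{\xi^{(i)}},\mu)]\le2\max_{m\le n}\frac mnw_m\to0 .
\]
Apply Corollary \ref{cor:one}(i) to both $\xi^{(i)}$ and $\xi^{(i-1)}$, and recall that $\|y_i\|\le L$. For $n>1/\delta$ we get $|T_n(\xi^{(i)})-T_n(\xi^{(i-1)})|\le\eps(1+L)$ whenever $X_i,X_i'\in K$ and both empirical measures are within $\delta$ of $\mu$. As $K$ and $\eps$ are arbitrary, $\max_{i\le n}\ex[|a_i|]\to0$.

Thus $a_i^2+|a_i|D_i\to0$ in probability, uniformly in $i\le n$. These variables are dominated by a constant multiple of $(1+\|X_i\|)(1+\|X_i\|+D_i)$, which is integrable by (D) and whose law does not depend on $i$ or $n$. So their expectations tend to zero uniformly. By \eqref{eq:varid} and \eqref{eq:cross}, $\ex[(Z_n-\mathbb G_n(\varphi))^2]\to0$.

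Finally put $\zeta_k:=\varphi(X_k)-\int\varphi\,d\mu$. We have $|\ex[\zeta_k|\cF_0]|\le L\,\ex[\|X_k-X_k^*\|\,|\,\cF_0]$, so (D) gives $\sum_k\|\zeta_0\ex[\zeta_k|\cF_0]\|_1<\infty$. By the theorem of Dedecker and Rio \cite{DR}, this condition implies $n^{-1/2}\sum_{k\le n}\zeta_k\leadsto{\rm N}_{0,s^2}$ for a centered, square-integrable, stationary and ergodic sequence. \qed

\subsection{Proof of Theorem \ref{thm:true}}\label{sec:prooftrue}

Fix $x_0\in S$ and normalize $\varphi(x_0)=0$. Let $\mathcal C$ be the class of convex $L$-Lipschitz functions on $\R^d$ that vanish at $x_0$. It contains $\varphi$.

We first derive a mean value formula. For $\nu\in\M_1$, let $\xi_2,\xi_3,\dots$ be i.i.d.\ with law $(1-t)\mu+t\nu$ under $\ex_t$, and define
\[
 \psi_m(z):=\int_0^1\ex_t[f_m(z,\xi_2,\dots,\xi_m)-f_m(x_0,\xi_2,\dots,\xi_m)]\,dt .
\]
Then $\psi_m\in\mathcal C$. Differentiating the product measure in $t$ shows that $\int\psi_m\,d(\nu-\mu)$ is the difference between the expectations of $\cR(\widehat\mu_m)$ under $\nu$ and under $\mu$. Along a subsequence, $\psi_m$ converges pointwise to some $\psi_\nu\in\mathcal C$. By dominated convergence,
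\[
 \cR(\nu)-\cR(\mu)=\int\psi_\nu\,d(\nu-\mu).
\]
Let $K\ni x_0$, $\eps$ and $\delta$ be as in Corollary \ref{cor:one}(i). If $W_1(\nu,\mu)<\delta$, then for each $t$ and $z$ the empirical measures of both vectors in the definition of $\psi_m$ are within $\delta$ of $\mu$ with probability tending to one. Using the corollary in both directions gives $|\psi_\nu-\varphi|\le\eps(1+L)$ on $K$. The class $\mathcal C$ has a square-integrable envelope, so $\psi_\nu\to\varphi$ in $L^2(\mu)$ as $W_1(\nu,\mu)\to0$.

Now $\sqrt n(\cR(\emp)-\cR(\mu))=\mathbb G_n(\psi_{\emp})$. The first claim follows by asymptotic equicontinuity once we know that $\mathcal C$ is $\mu$-Donsker. Let $A_0:=\{\|x-x_0\|\le1\}$ and $A_j:=\{2^{j-1}<\|x-x_0\|\le2^j\}$ for $j\ge1$. By Bronshtein's theorem \cite[Corollary 2.7.10]{vdVW}, the class $\mathcal C\one_{A_j}$ has sup-norm entropy $O(\eps^{-d/2})$ at scale $2^j\eps$, uniformly in $j$. For $d\le3$ it is therefore Donsker, and the bracketing maximal inequality \cite[Theorem 2.14.2]{vdVW} gives
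\[
 \ex\Big[\sup_{\psi\in\mathcal C}|\mathbb G_n(\psi\one_{A_j})|\Big]\le C2^j\mu(A_j)^{1/2}
\]
with $C$ independent of $j$ and $n$. These bounds are summable by the tail condition. Hence $\mathcal C$ is Donsker \cite[Theorem 2.10.24]{vdVW}.

For $d\ge4$, let $\mu$ be uniform on $[0,1]^d$ and take $\rho=\rho_\mu$ from Example \ref{ex:ot}(i). Then $\ex[\cR(\emp)]-\cR(\mu)=-\frac12\ex[W_2^2(\emp,\mu)]$. For a small constant $c>0$, any $n$ balls of radius $cn^{-1/d}$ cover at most half of the cube. So $W_2^2(\emp,\mu)\ge\frac12c^2n^{-2/d}$, and $\sqrt n$ times the bias is bounded away from zero. Since $Z_n\leadsto{\rm N}_{0,s^2}$, the conclusion fails. \qed

\subsection{Proof of Proposition \ref{prop:moment}}\label{sec:proofmoment}

We use the classical fact that, for i.i.d.\ real variables $\zeta_i$, tightness of $n^{-1/2}(\sum_{i\le n}\zeta_i-c_n)$ for some constants $c_n$ forces $\ex[\zeta_1^2]<\infty$; see \cite[Section 10.1]{LT} and symmetrize. For $p=1$ we may therefore take $\rho(X):=\ex[\|X\|]$.

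Let $p>1$. For $j\ge0$ put $H_j:=\pr[\|X\|>2^j]>0$ and $t_j:=2^{jr}H_j$, so that $\sum_jt_j=\infty$. Let $G:=\{j:t_{j+1}\ge t_j/2\}$. Summing the inequalities $t_{j+1}\le t_j/2+2^rt_j\one_G(j)$ shows that $\sum_{j\in G}t_j=\infty$. The exponents $q/2$ and $r/2$ are conjugate. So there are $a_j\ge0$ with $\sum_ja_j^q<\infty$ and $\sum_{j\in G}a_j^2t_j^{2/r}=\infty$. Define
\[
 w(t):=\Big(\sum_{j:\,2^j<t}a_j^q/H_j\Big)^{1/q},\qquad\psi(x):=\int_0^{\|x\|}w(t)\,dt .
\]
Then $\psi$ is convex, $\ex[w(\|X\|)^q]=\sum_ja_j^q<\infty$, and $\psi\in L^1(\mu)$ by H\"older's inequality. On the other hand, $\psi(x)\ge\sum_j2^ja_jH_j^{-1/q}\one_{\{\|x\|>2^{j+1}\}}$. Since $1-2/q=2/r$,
\[
 \ex[\psi(X)^2]\ge\sum_{j\in G}4^ja_j^2H_j^{-2/q}H_{j+1}\ge2^{-r-1}\sum_{j\in G}a_j^2t_j^{2/r}=\infty .
\]
With $L:=1+\|w(\|X\|)\|_q$, put
\[
 \rho(X'):=\inf_{X''\in L^p}\{\ex[\psi(X'')]+L\|X'-X''\|_p\}.
\]
This map is finite, convex and $L$-Lipschitz. It is law-invariant because, by Jensen's inequality, $X''$ may be taken to be a function of $X'$. If $\|w(\|X'\|)\|_q\le L$, then convexity and H\"older's inequality give $\ex[\psi(X'')]\ge\ex[\psi(X')]-L\|X'-X''\|_p$, and so $\rho(X')=\ex[\psi(X')]$. This applies to the laws $(1+th)\mu$ for small $t$, so $\psi$ is an influence function. By the strong law, it almost surely applies to $\emp$ for large $n$. Thus eventually $\cR(\emp)=\frac1n\sum_i\psi(X_i)$, and the fact quoted at the beginning completes the proof. \qed


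\end{document}
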